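\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm{H}}}
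\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\absgap}{absgap}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-Free Spectral Gaps for Non-Reversible Networks under a Small-Gain Condition, with Applications to Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability margin of average-cost temporal difference learning is controlled by the Dirichlet spectral gap of a Markov chain which is usually non-reversible. We study this gap for networks of agents that update simultaneously, and independently given the current state. We prove a lower bound that does not depend on the number of agents. It requires that the matrix of total variation influences be exponentially stable in both $\ell^1$ and $\ell^2$, and that the matrix of Hellinger influences be bounded on $\ell^2$. There is no further restriction on the graph, on the stationary distribution, or on the size of the transition probabilities. Examples show that none of the three hypotheses can be dropped. In particular, Dobrushin's condition, which suffices for reversible networks, does not suffice in general. For networked Markov decision processes that satisfy the hypotheses, we obtain temporal difference stability and approximation bounds which are uniform in the number of agents and over localized policies.
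\end{abstract}

\section{Introduction}

A reversible Markov chain that contracts at some exponential rate under a coupling contracts at that rate in $L^2$. This principle gives dimension-free spectral gaps for Glauber dynamics under Dobrushin-type conditions \cite{wu2006,hayes2006,dyer2009}. It fails without reversibility: a geometrically ergodic chain may have no absolute spectral gap \cite{haggstrom2005,kontoyiannis2012}, and Lamperski \cite{lamperski2026} showed that it may have no Dirichlet spectral gap either.

The Dirichlet gap is the one needed for temporal difference (TD) learning. As shown in \cite{lamperski2026}, it bounds the eigenvalues of the matrix that drives the mean TD dynamics; see also \cite{liu2021}. The explicit gap bounds in \cite{lamperski2026} either concern linear Gaussian systems, or start from an estimate on the whole state space, such as a Doeblin constant. That paper leaves the relation between nonlinear stability and spectral gaps for future work.

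The difficulty is greatest for large interconnected systems, where the stationary distribution is unknown and global minorization constants degrade with the number of agents, $n$. Scalable actor-critic methods for such systems use Dobrushin's condition to localize the value function \cite{qu2020,zhang2026,chakraborty2026}. The $L^2$ contraction needed by the critic is then a separate assumption, whose dependence on $n$ is not controlled. See Assumption 4(b) of \cite{qu2020} and Assumption 1 of \cite{zhang2026}. The question addressed here is which local stability conditions give a gap that survives as $n\to\infty$.

Our answer is a small-gain theorem. Suppose that the agents update simultaneously, and independently given the current state. Let $C_{ij}$ and $H_{ij}$ be the largest effect of agent $j$ on the next-state distribution of agent $i$, in total variation and in Hellinger distance, respectively. Theorem~\ref{thm:main} shows that if $\|C^t\|_1\le M\theta^t$ and $\|C^t\|_2^2\le M\theta^t$ for all $t\ge0$, with $\theta<1$, then
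\begin{equation}
\label{eq:intro}
\gap(P)\ge \frac{(1-\theta)^2}{648\,\log^2\!\big(6M(1+\|H\|_2)/(1-\theta)\big)}.
\end{equation}
The matrix $H$ need not be small. Under the condition on $C$, its norm is bounded independently of $n$ when the degrees are bounded, and also on arbitrary graphs when the local state spaces are finite with probabilities bounded below. Corollary~\ref{cor:mdp} turns the theorem into TD bounds that hold for all localized policies at once.

Proposition~\ref{prop:sharp} shows that the gap can tend to zero when either $\|C\|_1$ or $\|C\|_2$ is allowed to reach $1$, even if the other is arbitrarily small and $\|H\|_2\le\sqrt2$. It also shows that \eqref{eq:intro} is optimal up to a universal factor when $M=1$, $\theta\ge1/2$, and the permitted size of $\|H\|_2$ exceeds a fixed power of $1/(1-\theta)$.

For comparison, the classical coupling of Vasershtein and Dobrushin \cite{vasershtein1969,dobrushin1971} gives a mixing time of order $\log n$, and hence only a gap of order $1/\log^2n$. The dimension-free results for non-reversible networks known to us need more structure, or control fewer observables. Cluster expansions treat sufficiently weak interactions on lattices \cite{malyshev1995}. The results of \cite{marcovici2026} assume a product stationary measure. The entropy contraction theorem of \cite{caputo2024} needs a coupling for the time reversal, which depends on the stationary distribution. Concentration inequalities such as those of \cite{chazottes2026} concern functions with bounded differences, whereas a gap concerns all of $L^2$.

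The proof tracks the set of agents at which two copies of the system may differ. This idea comes from disagreement percolation \cite{vandenberg1994}, which was used in \cite{chazottes2011} to prove Poincar\'e inequalities for Markov random fields. It is also related to information percolation \cite{lubetzky2016}. The new step is to write each one-agent difference of $P^tf$ in terms of covariances between $f$ and the event that the disagreement set survives. We then show that the survival events of the $n$ agents are nearly orthogonal. This allows the $n$ squared differences to be summed without losing a factor of $n$.

Section~\ref{sec:background} defines the networks and the hypotheses, and Section~\ref{sec:TD} relates $L^2$ contraction to TD learning. The small-gain theorem is proved in Section~\ref{sec:gaps}. Section~\ref{sec:noGap} constructs the networks with small gaps, and Section~\ref{sec:conclusion} concludes.

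\paragraph*{Notation}
Bold symbols are random. Agents are indexed by $[n]=\{1,\ldots,n\}$, and $x^i$ is the component of the state $x$ that belongs to agent $i$. For $D\subset[n]$, $\indic_D\in\bbR^n$ is its indicator vector, and $e_j=\indic_{\{j\}}$. For a matrix, $\|\cdot\|_p$ is the norm induced by $\ell^p$. Thus $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_\infty$ is the largest absolute row sum. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

\section{Networks and Spectral Gaps}
\label{sec:background}

Let $P$ be a Markov kernel with invariant probability measure $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Let $L_0^2(\mu)$ be the subspace of functions with mean zero, and let $\|\cdot\|_0$ be the operator norm on this subspace. Since $P$ is a real operator, it suffices to consider real functions. The Dirichlet gap and the absolute gap are
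$$
\gap(P)=\inf_{f\in L_0^2(\mu),\,\|f\|=1}\langle f,(I-P)f\rangle,
\qquad
\absgap(P)=1-\lim_{t\to\infty}\|P^t\|_0^{1/t}.
$$

A \emph{network} is a Markov kernel on a product $\cX=\cX_1\times\cdots\times\cX_n$ of standard Borel spaces, of the form
$$
P(x,dy)=\prod_{i=1}^n p_i(x,dy^i).
$$
Each local kernel, $p_i$, may depend on the entire state. Such kernels are also called probabilistic cellular automata.

For probability measures $p$ and $p'$, set
$$
\dtv(p,p')=\sup_B|p(B)-p'(B)|,\qquad \dhel(p,p')^2=\int\big(\sqrt{dp}-\sqrt{dp'}\big)^2 .
$$
Both are metrics, and $\dtv\le \dhel\le\sqrt{2\dtv}$. The \emph{influence matrices} of a network are
$$
C_{ij}=\sup \dtv\big(p_i(x,\cdot),p_i(x',\cdot)\big),\qquad
H_{ij}=\sup \dhel\big(p_i(x,\cdot),p_i(x',\cdot)\big),
$$
where the suprema are over states $x,x'$ that differ only at agent $j$. Note that $C\le H$. If $x$ and $x'$ agree outside of $D$, the triangle inequality gives
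\begin{equation}
\label{eq:triangle}
\dtv\big(p_i(x,\cdot),p_i(x',\cdot)\big)\le (C\indic_D)_i,\qquad
\dhel\big(p_i(x,\cdot),p_i(x',\cdot)\big)\le (H\indic_D)_i .
\end{equation}

We say that the network satisfies the \emph{small-gain condition} with constants $M\ge1$, $\theta\in(0,1)$, and $h\ge0$ if
\begin{equation}
\label{eq:SG}
\|C^t\|_1\le M\theta^t\quad\text{and}\quad \|C^t\|_2^2\le M\theta^t\quad\text{for all } t\ge0,
\qquad \|H\|_2\le h .
\tag{SG}
\end{equation}
The first two requirements say that the linear comparison system $z_{t+1}=Cz_t$ is exponentially stable in $\ell^1$ and in $\ell^2$. The next lemma gives simple ways to check \eqref{eq:SG}.

\begin{lemma}
\label{lem:check}
For any network, the following statements hold.
\begin{enumerate}
\item If $\|C\|_1\le\theta$ and $\|C\|_1\|C\|_\infty\le\theta$, then the requirements on $C$ hold with $M=1$.
\item If each row and column of $C$ has at most $\Delta$ non-zero entries, then $\|H\|_2\le\sqrt2\,\Delta$.
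\item If the spaces $\cX_i$ are finite and $p_i(x,\{y\})\ge\alpha>0$ for all $i,x,y$, then $\|H\|_2\le\|C\|_2/\sqrt{2\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two items follow from the inequality $\|B\|_2^2\le\|B\|_1\|B\|_\infty$ and from $H_{ij}\le\sqrt{2C_{ij}}\le\sqrt2$. For the third, if $p,p'\ge\alpha$, then
$$
\dhel(p,p')^2\le\frac1{4\alpha}\sum_y\big(p(y)-p'(y)\big)^2\le\frac{1}{2\alpha}\dtv(p,p')^2 .\qedhere
$$
\end{proof}

\begin{example}
Consider the nonlinear system $\bx_{k+1}=F(\bx_k)+\sigma\mathbf{v}_k$ on $\bbR^n$, where the $\mathbf{v}_k$ are independent standard Gaussian vectors and $F$ is measurable. Say that changing $x^j$ changes $F_i(x)$ by at most $J_{ij}$. Then $C\le J/(\sigma\sqrt{2\pi})$ and $H\le J/(2\sigma)$. If all row and column sums of $J$ are at most $\theta\sigma\sqrt{2\pi}$, then \eqref{eq:SG} holds with $M=1$ and $h=\sqrt{\pi/2}$. No continuity is needed. For instance, the threshold network $F(x)=W\,\mathrm{sign}(x)$ has $J_{ij}=2|W_{ij}|$.
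\end{example}

\section{Contraction and Temporal Difference Policy Evaluation}
\label{sec:TD}

In this section, $P$ is any Markov kernel with invariant probability measure $\mu$. Fix $\lambda\in[0,1)$ and real features $\phi_1,\ldots,\phi_d\in L^2(\mu)$, and let $\Phi$ be their span. Following \cite{tsitsiklis1999,lamperski2026}, set
$$
P^{(\lambda)}=(1-\lambda)\sum_{k=0}^\infty\lambda^kP^{k+1},\qquad
A_{ij}=\langle\phi_i,(P^{(\lambda)}-I)\phi_j\rangle,\qquad
S_{ij}=\cov_\mu(\phi_i,\phi_j).
$$
The matrix $A$ is the drift matrix of the parameter vector in the mean dynamics of average-cost $\mathrm{TD}(\lambda)$. For a cost $c\in L^2(\mu)$, let $V\in L_0^2(\mu)$ solve $(I-P)V=c-\mu c$. A \emph{TD fixed point} is a function $\hat V\in\Phi$ such that
\begin{equation}
\label{eq:fixedPoint}
\langle\phi,(I-P^{(\lambda)})(V-\hat V)\rangle=0\quad\text{for all }\phi\in\Phi.
\end{equation}

The next proposition reduces the TD bounds to a single contraction estimate. It is a variation on known arguments. For $\lambda=0$, the first item is the usual comparison between the Dirichlet gap and the singular value gap of \cite{chatterjee2025}. The second and third items follow \cite{lamperski2026} and \cite{tsitsiklis1999}.

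\begin{proposition}
\label{prop:TD}
Say that $\|P^m\|_0\le1/2$ for an integer $m\ge1$, and set $m_\lambda=\lambda+2m(1-\lambda)$. Then:
\begin{enumerate}
\item $\gap(P^{(\lambda)})\ge 1/(2m_\lambda^2)$. In particular, $\gap(P)\ge1/(8m^2)$.
\item $\frac12(A+A^\top)\preceq -S/(2m_\lambda^2)$.
\item If $S\succ0$, there is a unique TD fixed point, and
$$
\var_\mu(V-\hat V)\le 4m_\lambda^2\min_{\phi\in\Phi}\var_\mu(V-\phi).
$$
\end{enumerate}
\end{proposition}
\begin{proof}
Every contraction $Q$ on a real Hilbert space satisfies
\begin{equation}
\label{eq:cocoercive}
\|(I-Q)g\|^2\le2\langle g,(I-Q)g\rangle .
\end{equation}
For $f\in L_0^2(\mu)$, set $g=(I-\lambda P)^{-1}f$ and $u=(I-P)g$. Then $f=(1-\lambda)g+\lambda u$ and $(I-P^{(\lambda)})f=u$. By \eqref{eq:cocoercive},
$$
\langle f,(I-P^{(\lambda)})f\rangle=(1-\lambda)\langle g,u\rangle+\lambda\|u\|^2\ge\tfrac12\|u\|^2 .
$$
Also, $\|g\|\le2\|g-P^mg\|\le2m\|u\|$, so that $\|f\|\le m_\lambda\|u\|$. This proves the first item. The second follows by applying the first to the centered elements of $\Phi$.

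If $S\succ0$, then $A$ is invertible, and so \eqref{eq:fixedPoint} has a unique solution. Let $e=V-\hat V$ and $\cE=\langle e,(I-P^{(\lambda)})e\rangle$. The function $(I-P^{(\lambda)})e$ is orthogonal to $\Phi$ and to the constants. So, for all $\phi\in\Phi$, \eqref{eq:cocoercive} gives
$$
\cE=\langle V-\phi,(I-P^{(\lambda)})e\rangle\le\sqrt{\var_\mu(V-\phi)}\,\sqrt{2\cE}.
$$
Thus $\cE\le2\var_\mu(V-\phi)$, while $\var_\mu(e)\le2m_\lambda^2\cE$ by the first item.
\end{proof}

\section{A Small-Gain Theorem for Spectral Gaps}
\label{sec:gaps}

Throughout this section, $P$ is a network that satisfies \eqref{eq:SG}. Subsection~\ref{ss:coupling} constructs a coupling, and Subsection~\ref{ss:orthogonal} proves the key covariance estimate for it. The main result, Theorem~\ref{thm:main}, is in Subsection~\ref{ss:bounds}. Subsection~\ref{ss:mdp} applies it to networked decision processes.

\subsection{A Marked Coupling}
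\label{ss:coupling}

We couple two copies of the chain, and mark a set of agents that contains all of their disagreements. Marks are created with exactly the probability allowed by \eqref{eq:triangle}, even when fewer would do. This makes the law of the marked set independent of the states.

Let $(x,x',D)$ be such that $x$ and $x'$ agree outside of $D$. For an agent $i$, write
$$
p=p_i(x,\cdot),\qquad p'=p_i(x',\cdot),\qquad a=\min\{1,(C\indic_D)_i\}.
$$
By \eqref{eq:triangle}, the measure $p\wedge p'$ has mass $1-\dtv(p,p')\ge1-a$. Let $\kappa$ be the multiple of $p\wedge p'$ with mass $1-a$, taking $\kappa=0$ if $a=1$. Then
\begin{equation}
\label{eq:kappa}
(1-a)(p\wedge p')\le\kappa\le p\wedge p'.
\end{equation}
The next values of agent $i$ in the two copies, $\by$ and $\by'$, and its mark, $\bxi_i$, are drawn as follows.
\begin{itemize}
\item With probability $1-a$, set $\bxi_i=0$ and draw $\by=\by'$ from $\kappa/(1-a)$.
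\item With probability $a$, set $\bxi_i=1$ and draw $\by$ and $\by'$ independently from $(p-\kappa)/a$ and $(p'-\kappa)/a$.
\end{itemize}
Do this independently for all agents, and let the new marked set be $\{i:\bxi_i=1\}$. Iterating defines the \emph{marked coupling} $(\bx_t,\bx_t',\bD_t)$. Since the spaces are standard Borel, all densities and conditional distributions used here can be chosen jointly measurable.

For $t\ge0$, let $w_t=(C^t)^\top\indic_{[n]}$ be the vector of column sums of $C^t$. Then
\begin{equation}
\label{eq:w}
w_t(i)\le M\theta^t,\qquad w_t^\top C=w_{t+1}^\top .
\end{equation}

\begin{lemma}
\label{lem:coupling}
The marked coupling has the following properties.
\begin{enumerate}
\item \label{it:marginal} Both $\bx_t$ and $\bx_t'$ are Markov chains with kernel $P$, and they agree outside of $\bD_t$. Exchanging the two initial states exchanges the two chains in law.
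\item \label{it:survival} The probability $q_t(D)=\bbP(\bD_t\ne\emptyset)$ depends only on $t$ and on $\bD_0=D$. It satisfies
$$
0\le q_t(D\cup\{i\})-q_t(D)\le\min\{1,w_t(i)\},\qquad q_t(D)\le w_t^\top\indic_D .
$$
\item \label{it:posterior} In one step from $(x,x',D)$, the function $u(y)=\bbP(\bxi_i=1\mid\by=y)$ satisfies
$$
\|u\|_{L^2(p)}\le3(H\indic_D)_i .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Item~\ref{it:marginal} is immediate from the construction.

Item~\ref{it:survival}: Given the past, the agents are marked independently, with probabilities $\min\{1,(C\indic_D)_i\}$. Thus $\bD_t$ is a Markov chain by itself. Run two copies of this chain from $D\subset\tilde D$, comparing the marking probabilities with common uniform variables. The copies remain nested. Since $\min\{1,\cdot\}$ is increasing and $1$-Lipschitz,
$$
\bbE[\indic_{\tilde\bD_t}-\indic_{\bD_t}]\le C^t(\indic_{\tilde D}-\indic_D).
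$$
It follows that $0\le q_t(\tilde D)-q_t(D)\le w_t^\top(\indic_{\tilde D}-\indic_D)$. Both claims follow, because $q_t(\emptyset)=0$.

Item~\ref{it:posterior}: Let $\ell$ be the density, with respect to $p$, of the absolutely continuous part of $p'$. By \eqref{eq:kappa},
$$
u=1-\frac{d\kappa}{dp}\le1-(1-a)\min\{1,\ell\}\le a+(1-\ell)_+\le a+2\big(1-\sqrt\ell\big)_+ .
$$
Therefore $\|u\|_{L^2(p)}\le a+2\dhel(p,p')$. Now use \eqref{eq:triangle} and $C\le H$.
\end{proof}

Starting the coupling from $D=[n]$ gives
\begin{equation}
\label{eq:uniform}
\dtv\big(P^t(x,\cdot),P^t(x',\cdot)\big)\le nM\theta^t\quad\text{for all }x,x'.
\end{equation}
Hence $P$ has a unique invariant probability measure, $\mu$, and $P^tf\to\mu f$ uniformly for bounded $f$. We will use \eqref{eq:uniform} only for this qualitative purpose.

\subsection{Near Orthogonality of Survival Events}
\label{ss:orthogonal}

Fix a state $x$ and, for each $j\in[n]$, a state $x^{(j)}$ that agrees with $x$ outside of $\{j\}$. We attach $n$ marked couplings to a single trajectory $\bx_t$ started at $x$. The $j$th coupling starts from $(x,x^{(j)},\{j\})$.

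At each step, and independently over agents $i$, first draw the next value of agent $i$ in the common trajectory. Then, independently over $j$, draw the value of agent $i$ in the $j$th second copy, and its $j$th mark, from their conditional law given that value.

Let $\cF_s$ be generated by everything drawn up to time $s$. Each of the $n$ triples is a marked coupling with respect to this filtration. Let $\bD^{(j)}_t$ be the $j$th marked set, and let $\bI_j$ be the indicator of the event $\bD^{(j)}_t\ne\emptyset$.

\begin{lemma}
\label{lem:orthogonal}
For all $t\ge1$ and $v\in\bbR^n$,
$$
\var\Big(\sum_{j=1}^nv_j\bI_j\Big)\le R_t\|v\|_2^2,
\qquad\text{where}\quad R_t=\frac{18M^2(1+h^2)}{1-\theta}\,t\,\theta^{t-1}.
$$
\end{lemma}
\begin{proof}
Fix $j\ne k$, and write $\bD_s=\bD_s^{(j)}$, $\bD_s'=\bD_s^{(k)}$, $z_s=C^se_j$, and $z_s'=C^se_k$. We will show that
\begin{equation}
\label{eq:pairBound}
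|\cov(\bI_j,\bI_k)|\le\frac{18M}{1-\theta}\sum_{s=1}^t\theta^{t-s}\,(Hz_{s-1})^\top(Hz'_{s-1}).
\end{equation}

Let $\bxi_i$ and $\bxi_i'$ be the marks of agent $i$ at time $s$ in these two couplings. Given $\cF_{s-1}$, the pairs $(\bxi_i,\bxi_i')$ are independent over $i$. The two marks in a pair are independent once the value $\bx_s^i$ is also given. So, item~\ref{it:posterior} of Lemma~\ref{lem:coupling} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:jointMark}
\bbE[\bxi_i\bxi_i'\mid\cF_{s-1}]\le9\,(H\indic_{\bD_{s-1}})_i\,(H\indic_{\bD'_{s-1}})_i .
\end{equation}
The product of the two conditional means obeys the same bound. Hence, so does $|\cov(\bxi_i,\bxi_i'\mid\cF_{s-1})|$.

Let $\btau\ge1$ be the first time at which $\bD_s\cap\bD_s'\ne\emptyset$. The processes $\bU_s=q_{t-s}(\bD_s)$ and $\bU_s'=q_{t-s}(\bD_s')$, for $0\le s\le t$, are martingales which start at constants and end at $\bI_j$ and $\bI_k$. Splitting their increments at $\btau$ gives
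\begin{equation}
\label{eq:split}
\cov(\bI_j,\bI_k)=\sum_{s=1}^t\bbE\big[\indic_{\btau\ge s}\cov(\bU_s,\bU_s'\mid\cF_{s-1})\big]
+\sum_{s=1}^t\bbE\big[\indic_{\btau=s}\cov(\bI_j,\bI_k\mid\cF_s)\big].
\end{equation}
We first bound the occupation probabilities of the two sets before they meet, and then bound the two sums.

\emph{Occupation before meeting.} For $0\le s\le t$, define the non-negative matrices
$$
Q_s=\bbE\big[\indic_{\btau>s}\,\indic_{\bD_s}\indic_{\bD_s'}^\top\big],\qquad
W_s=\bbE\big[\indic_{\btau>s}\,(w_{t-s}^\top\indic_{\bD_s})\,\indic_{\bD_s}\indic_{\bD_s'}^\top\big].
$$
We claim that
\begin{equation}
\label{eq:occupation}
Q_s\le z_s{z_s'}^{\!\top},\qquad W_s\le\Gamma_s\,z_s{z_s'}^{\!\top},
\qquad\text{where}\quad \Gamma_s=\sum_{r=t-s}^tM\theta^r\le\frac{M\theta^{t-s}}{1-\theta}.
\end{equation}
This holds at $s=0$ by \eqref{eq:w}. The diagonal entries of both matrices are always zero, so let $s\ge1$ and $i\ne l$. On the event $\{\btau>s,\ i\in\bD_s,\ l\in\bD_s'\}$, we have $\btau>s-1$ and $l\notin\bD_s$, so that
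$$
w_{t-s}^\top\indic_{\bD_s}\le M\theta^{t-s}+\sum_{r\ne i,l}w_{t-s}(r)\bxi_r .
$$
Given $\cF_{s-1}$, the variables $\bxi_i$, $\bxi_l'$, and the last sum are independent. Their conditional means are at most $(C\indic_{\bD_{s-1}})_i$, $(C\indic_{\bD'_{s-1}})_l$, and $w_{t-s+1}^\top\indic_{\bD_{s-1}}$, respectively, by \eqref{eq:w}. Therefore
$$
Q_s\le CQ_{s-1}C^\top,\qquad W_s\le C\big(M\theta^{t-s}Q_{s-1}+W_{s-1}\big)C^\top .
$$
Since $\Gamma_s=M\theta^{t-s}+\Gamma_{s-1}$, \eqref{eq:occupation} follows by induction.

\emph{The first sum.} We use the following elementary fact. Let $(\bxi_i,\bxi_i')$ be independent pairs of $\{0,1\}$-valued variables, and let $G$ be a function on $\{0,1\}^n$ that changes by at most $b$ when one coordinate changes. Then
$$
|\cov(G(\bxi),G(\bxi'))|\le b^2\sum_i|\cov(\bxi_i,\bxi_i')| .
$$
To see this, replace the $\bxi_i'$ by independent copies, one at a time. With the other pairs fixed, $G(\bxi)$ and $G(\bxi')$ are affine in $\bxi_i$ and $\bxi_i'$, with slopes at most $b$ in magnitude. So the $i$th replacement changes $\bbE[G(\bxi)G(\bxi')]$ by at most $b^2|\cov(\bxi_i,\bxi_i')|$.

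Apply this fact given $\cF_{s-1}$, with $G=q_{t-s}$. By item~\ref{it:survival} of Lemma~\ref{lem:coupling}, we may take $b=\min\{1,M\theta^{t-s}\}$, and then $b^2\le M\theta^{t-s}$. By the covariance bound following \eqref{eq:jointMark}, the $s$th term of the first sum in \eqref{eq:split} has magnitude at most
\begin{equation}
\label{eq:firstSum}
9M\theta^{t-s}\tr(HQ_{s-1}H^\top)\le9M\theta^{t-s}(Hz_{s-1})^\top(Hz_{s-1}').
\end{equation}

\emph{The second sum.} Since $\bI_j$ and $\bI_k$ are indicators,
$$
|\cov(\bI_j,\bI_k\mid\cF_s)|\le\bU_s\le w_{t-s}^\top\indic_{\bD_s}.
$$
If $\btau=s$, then $\bxi_i\bxi_i'=1$ for some $i$. So, the $s$th term of the second sum in \eqref{eq:split} has magnitude at most
\begin{align}
\nonumber
\sum_{i=1}^n\bbE\Big[\indic_{\btau>s-1}\,\bxi_i\bxi_i'\Big(M\theta^{t-s}+\sum_{r\ne i}w_{t-s}(r)\bxi_r\Big)\Big]
&\le9\tr\big(H(M\theta^{t-s}Q_{s-1}+W_{s-1})H^\top\big)\\
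\label{eq:secondSum}
&\le9\Gamma_s(Hz_{s-1})^\top(Hz_{s-1}').
\end{align}
The first inequality uses conditional independence over agents and \eqref{eq:jointMark}, and the second uses \eqref{eq:occupation}. Adding \eqref{eq:firstSum} and \eqref{eq:secondSum} proves \eqref{eq:pairBound}.

The inner product in \eqref{eq:pairBound} is the $(j,k)$ entry of the non-negative matrix $(HC^{s-1})^\top HC^{s-1}$. This matrix has spectral norm at most $h^2M\theta^{s-1}$. For the diagonal terms, $\var(\bI_j)\le q_t(\{j\})\le M\theta^t$. Hence
$$
\var\Big(\sum_jv_j\bI_j\Big)\le\sum_{j,k}|v_j||v_k||\cov(\bI_j,\bI_k)|
\le\Big(M\theta^t+\frac{18M^2h^2}{1-\theta}\,t\,\theta^{t-1}\Big)\|v\|_2^2\le R_t\|v\|_2^2 .\qedhere
$$
\end{proof}

\subsection{Bounds on the Gaps}
\label{ss:bounds}

The next lemma shows that, after $t$ steps, a product initial condition explains only a small part of the variance of any observable.

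\begin{lemma}
\label{lem:product}
Let $\nu$ be a product probability measure on $\cX$, and let $f$ be bounded and measurable. If $t\ge1$ and $M\theta^t<1$, then
$$
\var_\nu(P^tf)\le\frac{2R_t}{(1-M\theta^t)^2}\int\nu(dx)\var_{P^t(x,\cdot)}(f).
$$
\end{lemma}
\begin{proof}
Let $g=P^tf$. For states $x,x'$ that agree outside of $\{j\}$, run the marked coupling from $(x,x',\{j\})$ and define
$$
b_j(x,x')=\cov\big(f(\bx_t),\indic_{\bD_t\ne\emptyset}\big).
$$
The two copies coincide when $\bD_t=\emptyset$. So, using the symmetry of the coupling,
\begin{align*}
g(x)-g(x')&=\bbE\big[(f(\bx_t)-f(\bx_t'))\indic_{\bD_t\ne\emptyset}\big]\\
&=q_t(\{j\})\big(g(x)-g(x')\big)+b_j(x,x')-b_j(x',x).
\end{align*}
Since $q_t(\{j\})\le M\theta^t$, rearranging gives
\begin{equation}
\label{eq:difference}
\big(g(x)-g(x')\big)^2\le\frac{2\big(b_j(x,x')^2+b_j(x',x)^2\big)}{(1-M\theta^t)^2}.
\end{equation}

Next, let $x$ and $x^{(1)},\ldots,x^{(n)}$ be as in Subsection~\ref{ss:orthogonal}, and set $v_j=b_j(x,x^{(j)})$. On the probability space constructed there, Lemma~\ref{lem:orthogonal} gives
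$$
\|v\|_2^2=\cov\Big(f(\bx_t),\sum_jv_j\bI_j\Big)\le\sqrt{\var_{P^t(x,\cdot)}(f)}\,\sqrt{R_t}\,\|v\|_2 .
$$
Thus
\begin{equation}
\label{eq:bessel}
\sum_{j=1}^nb_j(x,x^{(j)})^2\le R_t\var_{P^t(x,\cdot)}(f).
\end{equation}

Finally, let $\bx$ and $\by$ be independent with law $\nu$, and let $\bx^{(j)}$ be $\bx$ with its $j$th component replaced by $\by^j$. The Efron--Stein inequality, Theorem 3.1 of \cite{boucheron2013}, states that
$$
\var_\nu(g)\le\frac12\sum_j\bbE\big[(g(\bx)-g(\bx^{(j)}))^2\big].
$$
Each pair $(\bx,\bx^{(j)})$ is exchangeable. By \eqref{eq:difference}, the right side is therefore at most $2(1-M\theta^t)^{-2}\,\bbE\sum_jb_j(\bx,\bx^{(j)})^2$. Now apply \eqref{eq:bessel}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $P$ be a network that satisfies \eqref{eq:SG}. Then $P$ has a unique invariant probability measure, and the following bounds hold for any number of agents.
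\begin{enumerate}
\item \label{it:decay} For all $t\ge1$,
$$
\|P^t\|_0^2\le\frac{144M^2(1+h^2)}{(1-\theta)^3}\,t\,\theta^{t-1}.
$$
In particular, $\absgap(P)\ge1-\sqrt\theta$.
\item \label{it:gap} Let $L=\log\big(6M(1+h)/(1-\theta)\big)$ and $m=\lceil 8L/(1-\theta)\rceil$. Then $\|P^m\|_0\le1/2$, and
$$
\gap(P)\ge\frac{(1-\theta)^2}{648L^2}.
$$
\item \label{it:oneStep} If $M=1$, then $\|P\|_0^2\le1-\exp\big(-36(1+h^2)/(1-\theta)^5\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence and uniqueness of $\mu$ follow from \eqref{eq:uniform}. By density, it suffices to consider bounded $f\in L_0^2(\mu)$. Set
$$
\delta_t=\|f\|^2-\|P^tf\|^2=\int\mu(dx)\var_{P^t(x,\cdot)}(f).
$$
By \eqref{eq:uniform}, $\delta_t\to\|f\|^2$. Although $\mu$ is unknown, each $P(z,\cdot)$ is a product measure. Apply Lemma~\ref{lem:product} with $\nu=P(z,\cdot)$, integrate over $z$, and use $\mu P=\mu$. Whenever $t\ge1$ and $M\theta^t<1$, this gives
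\begin{equation}
\label{eq:recursion}
\delta_{t+1}-\delta_t=\int\mu(dz)\var_{P(z,\cdot)}(P^tf)\le\frac{2R_t}{(1-M\theta^t)^2}\,\delta_t .
\end{equation}

Item~\ref{it:decay}: If $M\theta^t>1/2$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise, \eqref{eq:recursion} and $\delta_s\le\|f\|^2$ give
$$
\|P^tf\|^2=\sum_{s\ge t}(\delta_{s+1}-\delta_s)\le8\|f\|^2\sum_{s\ge t}R_s .
$$
The bound follows from $\sum_{s\ge t}s\theta^{s-1}\le t\theta^{t-1}/(1-\theta)^2$.

Item~\ref{it:gap}: Let $\epsilon=1-\theta$. We have $t\theta^{t-1}\le e\,te^{-\epsilon t}\le(2/\epsilon)e^{-\epsilon t/2}$, and
$$
e^{\epsilon m/2}\ge e^{4L}\ge1296M^2(1+h^2)\epsilon^{-4}.
$$
So item~\ref{it:decay} gives $\|P^m\|_0^2\le288/1296<1/4$. Since $L>1$, we have $m\le9L/\epsilon$. The bound on the gap now follows from Proposition~\ref{prop:TD}.

Item~\ref{it:oneStep}: When $M=1$, \eqref{eq:recursion} holds for every $t\ge1$, and gives $\delta_{t+1}\le(1+2R_t/\epsilon^2)\delta_t$. Since $\sum_{t\ge1}R_t=18(1+h^2)/\epsilon^3$, we get
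$$
\|f\|^2\le\delta_1\exp\big(36(1+h^2)/\epsilon^5\big).
$$
This is the claim, because $\delta_1=\|f\|^2-\|Pf\|^2$.
\end{proof}

\subsection{Networked Markov Decision Processes}
\label{ss:mdp}

In the model of \cite{qu2020}, agent $i$ has a state $s^i$ and an action $a^i$. Its next state is drawn from a kernel $T_i(s,a^i,\cdot)$, independently of the other agents. A \emph{localized policy}, $\zeta$, then draws the next action of agent $i$ from a distribution $\zeta_i(s^i,\cdot)$ that depends only on its new state. The state-action pairs $x^i=(s^i,a^i)$ form a network, $P_\zeta$.

Let $C$ and $H$ be the influence matrices of the kernels $T_i$, viewed as functions of $x$. Then $C$ is the interaction matrix in Theorem 1 of \cite{qu2020}.

\begin{corollary}
\label{cor:mdp}
Say that $C$ and $H$ satisfy \eqref{eq:SG}, and let $m$ be as in Theorem~\ref{thm:main}. Then all bounds of Theorem~\ref{thm:main} hold for $P_\zeta$, for every localized policy $\zeta$. Moreover, for every $\lambda\in[0,1)$ and all square integrable features and costs, the conclusions of Proposition~\ref{prop:TD} hold for $P_\zeta$ with this same $m$.
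\end{corollary}
\begin{proof}
The local kernel of $P_\zeta$ is $T_i(s,a^i,d\tilde s)\,\zeta_i(\tilde s,d\tilde a)$. Appending the same conditional distribution to two measures changes neither $\dtv$ nor $\dhel$. So, the influence matrices of $P_\zeta$ are $C$ and $H$, for every $\zeta$.
\end{proof}

For example, take $\lambda=1-1/m$, so that $m_\lambda\le3$. Then $\frac12(A+A^\top)\preceq-S/18$. When $S\succ0$, the centered error of the TD fixed point is at most $6$ times that of the best approximation. If there is one feature per agent, with $\phi_i$ depending only on $x^i$ and having variance at least $\sigma^2$ under every $p_i(x,\cdot)$, then $S\succeq\sigma^2I$ by the law of total variance. In that case, the eigenvalues of $A$ have real parts at most $-\sigma^2/18$.

The error bound in Theorem 2 of \cite{qu2020} contains a factor $1/(1-\mu_D)$, where $\mu_D<1$ is an assumed bound on $\|P_\zeta\|_0$ for all policies. Suppose that the degrees are at most $\Delta$, and that the column sums of $C$, as well as the row sums, are at most $\theta<1$. Then Lemma~\ref{lem:check} and item~\ref{it:oneStep} of Theorem~\ref{thm:main} supply a value of $\mu_D$ that depends only on $\theta$ and $\Delta$. The next section shows that the row sums alone cannot do this.

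\section{Networks with Small Spectral Gaps}
\label{sec:noGap}

If a network is reversible, then $\gap(P)\ge1-\rho(C)$, where $\rho(C)$ is the spectral radius. Indeed, the marked coupling shows that $\|P^tf\|\le2\sup|f|\sum_{i,j}(C^t)_{ij}$ for bounded $f\in L_0^2(\mu)$, and the spectral theorem then gives $\|P\|_0\le\rho(C)$. So, any single induced norm of $C$ below $1$ gives a gap. Here we show that the non-reversible case requires all of \eqref{eq:SG}.

The examples use the mechanism of \cite{haggstrom2005,lamperski2026}, in which a function is carried almost unchanged along a long path. In our case, the path is a sequence of layers of agents. Call a network \emph{layered} if its agents are split into layers $0,\ldots,T$, the kernels in layer $0$ do not depend on the state, and the kernels in layer $\ell\ge1$ depend only on layer $\ell-1$. Let $\bZ_0,\ldots,\bZ_T$ be the Markov chain obtained by drawing the layers successively from their kernels. The unique invariant measure, $\mu$, is the product of the laws of the $\bZ_\ell$.

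\begin{lemma}
\label{lem:layered}
In a layered network, say that a function of $\bZ_0$ and a function of $\bZ_T$ have correlation at least $r>0$. Then
$$
\gap(P)\le\frac{\pi^2}{2(T+2)^2}+\frac{2\log(1/r)}{T+2}.
$$
\end{lemma}
\begin{proof}
Let $\psi_0(\bZ_0)$ be the first function, normalized to have mean $0$ and variance $1$. Set $\psi_\ell(\bZ_\ell)=\bbE[\psi_0(\bZ_0)\mid\bZ_\ell]$, and let $\sigma_\ell$ be its standard deviation. Then $\sigma_T\ge r$. By the Markov property, $\bbE[\psi_\ell(\bZ_\ell)\mid\bZ_{\ell+1}]=\psi_{\ell+1}(\bZ_{\ell+1})$. So, consecutive terms have correlation $r_\ell=\sigma_{\ell+1}/\sigma_\ell\le1$, and
$$
\sum_{\ell=0}^{T-1}(1-r_\ell)\le\sum_{\ell=0}^{T-1}\log(1/r_\ell)\le\log(1/r).
$$
Let $\beta_\ell=\sin\frac{\pi(\ell+1)}{T+2}$ and $f=\sum_{\ell=0}^T\beta_\ell\psi_\ell/\sigma_\ell$, where $\psi_\ell$ is evaluated on layer $\ell$. The layers are independent under $\mu$, and so
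$$
\|f\|^2=\sum_{\ell=0}^T\beta_\ell^2=\frac{T+2}{2},\qquad
\langle f,Pf\rangle=\sum_{\ell=0}^{T-1}\beta_\ell\beta_{\ell+1}r_\ell\ge\frac{T+2}{2}\cos\frac{\pi}{T+2}-\log(1/r).
$$
The result follows from $1-\cos u\le u^2/2$.
\end{proof}

The first example below is a broadcast process on a tree. It uses the fact, familiar from the reconstruction problem \cite{mossel2001}, that information can persist below the $\ell^2$ threshold of Kesten and Stigum.

\begin{proposition}
\label{prop:sharp}
The following networks exist, with at most three states per agent.
\begin{enumerate}
\item \label{it:l1} For each integer $\Delta\ge2$, a sequence of networks of bounded degree with
$$
\|C\|_1=1,\quad\|C\|_2=\Delta^{-1/2},\quad\|C\|_\infty=\Delta^{-1},\quad\|H\|_2\le\sqrt2,\quad\gap(P)\to0.
$$
\item \label{it:l2} For each integer $\Delta\ge2$, a sequence of networks with
$$
\|C\|_1\le\Delta^{-1/2},\quad\|C\|_2\le1,\quad\|H\|_2\le\sqrt2,\quad\gap(P)\to0.
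$$
\item \label{it:log} For each $\theta\in[1/2,1)$ and each integer $N\ge(1-\theta)^{-16}$, a network with
$$
\max\{\|C\|_1,\|C\|_2,\|C\|_\infty\}\le\theta,\quad\|H\|_2\le\sqrt{2N},\quad\gap(P)\le K\frac{(1-\theta)^2}{\log^2N},
$$
where $K$ is a universal constant.
\end{enumerate}
\end{proposition}
\begin{proof}
Item~\ref{it:l1}: Place the agents on the $\Delta$-ary tree of depth $T$, with local states $\{-1,0,1\}$. The root draws a uniform sign. Every other agent copies its parent with probability $1/\Delta$, and otherwise takes the value $0$. The non-zero influences are from parent to child, with $C_{ij}=1/\Delta$ and $H_{ij}\le\sqrt{2/\Delta}$. This gives the stated norms.

The number $\bY$ of non-zero entries in $\bZ_T$ is the size of generation $T$ in a critical branching process, whose offspring variance is less than $1$. Thus $\bbE[\bY]=1$ and $\bbE[\bY^2]\le T+1$, which gives $\bbP(\bY>0)\ge1/(T+1)$. All non-zero entries equal $\bZ_0$. Their common value, taken to be $0$ if $\bY=0$, has correlation $\sqrt{\bbP(\bY>0)}$ with $\bZ_0$. By Lemma~\ref{lem:layered}, $\gap(P)\to0$ as $T\to\infty$.

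Item~\ref{it:l2}: Let layer $\ell$ have $n_\ell=N\Delta^{T-\ell}$ agents, with values $\pm1$. Layer $0$ draws uniform signs. An agent in layer $\ell\ge1$ has conditional mean equal to $\sqrt\Delta$ times the average of layer $\ell-1$, clipped to $[-\frac12,\frac12]$. The corresponding $n_\ell\times n_{\ell-1}$ block of $C$ has entries at most $\sqrt\Delta/n_{\ell-1}$. Hence $\|C\|_1\le\Delta^{-1/2}$ and $\|C\|_2\le1$. All local probabilities are at least $1/4$, so $\|H\|_2\le\sqrt2$ by Lemma~\ref{lem:check}.

Let $\bz_\ell$ be the sum of the entries of $\bZ_\ell$, divided by $\sqrt{n_\ell}$. It has mean zero by symmetry. Given the earlier layers, $\bz_\ell$ has variance at most $1$, and its mean is $\bz_{\ell-1}$ clipped to $[-\sqrt{n_\ell}/2,\sqrt{n_\ell}/2]$. So $\bbE[\bz_\ell^2]\le\ell+1$. Using $\bbE[\bz_0^4]\le3$ and the H\"older and Chebyshev inequalities,
$$
\big|\bbE[\bz_0(\bz_\ell-\bz_{\ell-1})]\big|
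\le\bbE\big[|\bz_0||\bz_{\ell-1}|\indic_{|\bz_{\ell-1}|>\sqrt N/2}\big]
\le3^{1/4}\sqrt\ell\,(4\ell/N)^{1/4}.
$$
For each $T$, we can thus choose $N$ so that $\bbE[\bz_0\bz_T]\ge1/2$. Lemma~\ref{lem:layered} applies with $r=1/(2\sqrt{T+1})$, and again $\gap(P)\to0$ as $T\to\infty$.

Item~\ref{it:log}: Let $T=\lfloor\log N/(4\log(1/\theta))\rfloor$, so that $\theta^{-T}\le N^{1/4}$. Each layer has $N$ agents, with values in $\{0,1\}$, and layer $0$ draws fair bits. Let $Y_0$ be the positive part of the number of ones in layer $0$ minus $N/2$. For $\ell\ge1$, let $Y_\ell$ be the number of ones in layer $\ell$. An agent in layer $\ell\ge1$ takes the value $1$ with probability $\theta Y_{\ell-1}/N$. Each block of $C$ has entries at most $\theta/N$, and each block of $H$ has entries at most $\sqrt{2/N}$. This gives the stated norms.

Write $\bY_\ell=Y_\ell(\bZ_\ell)$. By symmetry, $\bbE[\bY_0^2]=N/8$ and $\bbP(\bY_0>0)\le1/2$. The Cauchy--Schwarz inequality then gives $\bbE[\bY_0]\le\sqrt N/4$ and $\var(\bY_0)\ge N/16$. The process $\theta^{-\ell}\bY_\ell$ is a martingale, whose $\ell$th increment has variance at most $\theta^{-\ell}\bbE[\bY_0]$. So, the correlation $r$ between $\bY_0$ and $\bY_T$ satisfies
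$$
r^{-2}=\frac{\var(\theta^{-T}\bY_T)}{\var(\bY_0)}\le1+\frac{4T\theta^{-T}}{\sqrt N}\le1+4TN^{-1/4}.
$$
Since $\log(1/\theta)\le2(1-\theta)$, we have $T+2\ge\log N/(8(1-\theta))$. Lemma~\ref{lem:layered} now gives
$$
\gap(P)\le\frac{32\pi^2(1-\theta)^2}{\log^2N}+4N^{-1/4}.
$$
Finally, $N^{-1/4}\le(1-\theta)^2N^{-1/8}$, and $N^{-1/8}\log^2N$ is bounded.
\end{proof}

For the parameters in item~\ref{it:log}, Theorem~\ref{thm:main} applies with $M=1$ and $h=\sqrt{2N}$. It gives a lower bound of the same order, $(1-\theta)^2/\log^2N$. So, both the square and the logarithm in \eqref{eq:intro} are needed.

The examples do not rely on zero transition probabilities. Mixing each local kernel with a small multiple of the uniform distribution does not increase $C$ or $H$. It also changes the Rayleigh quotient of the test function in Lemma~\ref{lem:layered} by an arbitrarily small amount.

\section{Conclusion}
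\label{sec:conclusion}

For networks with conditionally independent updates, stability of the influence matrix in both $\ell^1$ and $\ell^2$, together with bounded Hellinger influences, gives a Dirichlet gap that does not depend on the number of agents. The $\ell^1$ condition makes a single disturbance die out. The $\ell^2$ condition keeps many small disturbances from combining into a persistent signal. Neither can replace the other, although an individual network may have a gap without satisfying them.

The TD results here concern the mean dynamics and the fixed point, and do not by themselves give a sample complexity. The proof uses the product form of one time step, so continuous-time updates would need a further argument. We also do not know whether \eqref{eq:SG} implies a dimension-free contraction of relative entropy.

\end{document}
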